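# Hollows in Planar Traffic Congestion Equilibria with Finitely Many Source-Target Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how low the traffic intensity $i$ of a continuous Wardrop equilibrium can be. The city is an open bounded convex planar set, the transport plan consists of $n$ source-target pairs, and the congestion cost is comparable to $i^\alpha$ with $0<\alpha<1$. We prove that $i>0$ almost everywhere and that $\log i$ has mean oscillation at most $Cn$, whatever the positions and weights of the pairs. The order $n$ is optimal. For a cost $\kappa(x)i^\alpha$, the equilibrium travel time is a distance on the city if $\kappa$ is locally Lipschitz, but it can vanish along a segment if $\kappa$ is only continuous.

**Keywords:** traffic congestion, Wardrop equilibria, unique continuation, bounded mean oscillation, stream functions.

**AMS subject classifications:** 49N60, 35B60, 90B20.

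## 1 Introduction

According to Wardrop's principle [15], travellers only use routes that are fastest under the congestion they create together. On a network, such equilibria solve a convex program [2], and they may leave many roads empty. Carlier, Jimenez and Santambrogio [7] replaced the network by a planar domain in which all paths are available. The traffic is then described by an intensity $i$, and travel times are measured in the conformal metric $\xi=g(x,i(x))$.

Benmansour, Carlier, Peyré and Santambrogio [3] studied this model with a prescribed transport plan, and computed $\xi$ for finitely many source-target pairs and power costs. In one experiment they point out two *hollows* of $\xi$, produced by crossing flows. Since $g(x,0)=0$ in these computations, and $\xi$ is constructed as a nonnegative $L^p$ function, two questions arise. How deep and how wide can a hollow be, and can it be entirely deserted? And is the equilibrium metric really a metric, in the sense that moving between two distinct points takes a positive time?

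The answers we know of concern cases governed by a scalar equation. For one source and $g=\kappa(x)i^\alpha$, one has $\xi=|\nabla u|$, where $u$ solves a weighted $p$-Laplace equation. A similar reduction holds when only the marginals of the plan are prescribed [5]. In the plane, the critical points of a nonconstant $p$-harmonic function are isolated [4, 9]. Unique continuation is also known for Lipschitz weights [1, 8] and in the presence of lower order terms [10]. These proofs use a Beltrami equation for the gradient. With several sources and a prescribed plan there is one potential per source, flows cross, and a given flow may be absent from part of the city. We are not aware of any lower bound on the traffic in this case.

We answer both questions for every plan with finitely many pairs. If $g$ is comparable to $i^\alpha$, with $0<\alpha<1$ and no regularity in $x$, then $i>0$ almost everywhere and

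$$\|\log i\|_{BMO(\Omega)}\le Cn,$$

where $n$ is the number of pairs and $C$ is independent of the plan (Theorem 3.3). The order $n$ is attained (Proposition 3.5). A variant covers all the congestion functions of [3] and bounds the area that a small free-flow cost can leave deserted (Corollary 3.4).

The answer to the second question depends on the regularity of the cost. For $g=\kappa(x)i^\alpha$ with $\kappa$ locally Lipschitz, the travel time separates the points of $\Omega$ (Theorem 4.4). For a suitable continuous $\kappa$, which the hypotheses of [3] allow, a whole segment is travelled in zero time (Theorem 5.2).

The proofs start from an exact area identity for each pair. Summed over the pairs, it replaces the Beltrami equation. The argument is related to the length-area method, and Theorem 3.3 is an analogue of Reimann's theorem [12] on the logarithm of a quasiconformal Jacobian. The Sobolev estimate of Section 4 is in the spirit of regularity via duality [13]. The counterexample uses a Riesz product mechanism, familiar from the theory of singular elliptic measures [6, 11].

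Section 2 recalls the model and proves the area identity. Section 3 contains the lower bounds on the traffic. Lipschitz coefficients are treated in Section 4, and the counterexample is built in Section 5.

## 2 The model

### 2.1 Notations and definitions

Let $\Omega\subset\mathbb R^2$ be open, bounded and convex. We fix $\alpha\in(0,1)$ and the conjugate exponents $q=1+\alpha<2$ and $p=1+1/\alpha>2$. The congestion function $g$ is Borel and satisfies

$$a\,i^\alpha\le g(x,i)\le b\,(i+\delta)^\alpha \tag{2.1}$$

with $a,b>0$ and $\delta\in[0,1]$. The growth condition of [3] corresponds to $\delta=1$, and power costs correspond to $\delta=0$. The transport plan is

$$\gamma=\sum_{k=1}^n m_k\,\delta_{(S_k,T_k)},\qquad m_k>0,\qquad \sum_km_k=1,$$

where the pairs are distinct and $S_k\neq T_k$ belong to $\Omega$. We denote by $P$ the set of all sources and targets.

A transportation strategy is a probability $Q$ on Lipschitz paths $\omega:[0,1]\to\overline\Omega$ whose endpoints have law $\gamma$. Its intensity $i$ is defined by

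$$\int\varphi\,di=\int\!\!\int_0^1\varphi(\omega(t))\,|\dot\omega(t)|\,dt\,dQ(\omega).$$

We only consider strategies with $i\in L^q(\Omega)$, and we set $\xi=g(\cdot,i)\in L^p(\Omega)$. By [3, Lemma 5.3], the travel time is

$$c_\xi(x,y)=\max\{u(y)-u(x):\ u\in W^{1,p}(\Omega),\ |\nabla u|\le\xi\ \text{a.e.}\}. \tag{2.2}$$

It is a continuous pseudo-distance, with $|\nabla c_\xi(x,\cdot)|\le\xi$ and $c_\xi\le C\|\xi\|_{L^p}$. If continuous functions $\xi_j\ge0$ converge to $\xi$ in $L^p$, their classical geodesic distances satisfy $\limsup_j c_{\xi_j}\le c_\xi$ (see [3, Section 2.2]).

The strategy $Q$ is a *Wardrop equilibrium* if it is concentrated on geodesics of $\xi$. By [3, (2.5)–(2.6)], this is equivalent to

$$\int_\Omega\xi\,i=\sum_km_k\,c_\xi(S_k,T_k). \tag{2.3}$$

If $g$ is continuous and strictly increasing in $i$, equilibria exist and all have the same intensity [3, Section 3]. From now on, $Q$ is an equilibrium.

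### 2.2 Potentials and stream functions

Let $Q_k$ be the restriction of $Q$ to the paths from $S_k$ to $T_k$, and let $i_k$ be its intensity, so that $i=\sum_k i_k$. Define the flow $\sigma_k$ by

$$\int F\cdot\sigma_k=\int\!\!\int_0^1F(\omega(t))\cdot\dot\omega(t)\,dt\,dQ_k(\omega)$$

for continuous vector fields $F$. Then $|\sigma_k|\le i_k$ and, by density of smooth functions,

$$\int_\Omega\nabla\varphi\cdot\sigma_k=m_k\big(\varphi(T_k)-\varphi(S_k)\big)\qquad\text{for all }\varphi\in W^{1,p}(\Omega). \tag{2.4}$$

Set $u_k=c_\xi(S_k,\cdot)$ and $\ell_k=u_k(T_k)$. We have

$$m_k\ell_k=\int\nabla u_k\cdot\sigma_k\le\int\xi|\sigma_k|\le\int\xi i_k.$$

By (2.3), these are all equalities. Since $\xi>0$ wherever $i>0$, it follows that

$$|\sigma_k|=i_k,\qquad\nabla u_k\cdot\sigma_k=\xi\,i_k\qquad\text{a.e.} \tag{2.5}$$

Extend $\sigma_k$ by zero to $\mathbb R^2$ and write $\nabla^\perp=(\partial_2,-\partial_1)$. The field

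$$\sigma_k-\frac{m_k}{2\pi}\Big(\frac{x-S_k}{|x-S_k|^2}-\frac{x-T_k}{|x-T_k|^2}\Big)$$

is divergence free, and it belongs to $L^q_{loc}$ because $q<2$. It therefore equals $\nabla^\perp w_k$ for some $w_k\in W^{1,q}_{loc}(\mathbb R^2)$. The stream function

$$v_k=w_k+\frac{m_k}{2\pi}\big(\arg(x-S_k)-\arg(x-T_k)\big)$$

is a $W^{1,q}_{loc}$ map from $\mathbb R^2$ to the circle $\mathbb T_k=\mathbb R/m_k\mathbb Z$, and $\nabla^\perp v_k=\sigma_k$. We fix a Borel representative of $v_k$.

**Lemma 2.1.** *The image of the measure $\xi i_k\,dx$ under $(u_k,v_k)$ is the Lebesgue measure on $[0,\ell_k]\times\mathbb T_k$.*

*Proof.* Let $\varphi\in C_c(\mathbb R)$ have primitive $\Phi$. Let $\psi$ be smooth on $\mathbb T_k$, and write $\psi=\bar\psi+\Psi'$, where $\bar\psi$ is its mean. The field $\Psi'(v_k)\sigma_k=\nabla^\perp(\Psi(v_k))$ belongs to $L^q$, is divergence free in $\mathbb R^2$, and vanishes outside $\Omega$. It is thus orthogonal to gradients of functions in $W^{1,p}(\Omega)$. By (2.5) and (2.4),

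$$\int\varphi(u_k)\psi(v_k)\,\xi i_k=\int\nabla(\Phi(u_k))\cdot\psi(v_k)\sigma_k=\bar\psi\int\nabla(\Phi(u_k))\cdot\sigma_k=m_k\bar\psi\int_0^{\ell_k}\varphi .\qquad\square$$

We introduce two pseudo-distances on $\Omega$:

$$U(y,z)=\max_k|u_k(y)-u_k(z)|,\qquad V(y,z)=\max_k\operatorname{dist}_{\mathbb T_k}(v_k(y),v_k(z)).$$

For every $y$ and all $t,s>0$, they satisfy

$$|\nabla U(y,\cdot)|\le\xi,\qquad|\nabla V(y,\cdot)|\le i,\qquad\int_{\{U(y,\cdot)<t,\ V(y,\cdot)<s\}}\xi\,i\le4n\,ts. \tag{2.6}$$

The last inequality holds because each pair contributes at most $4ts$, by Lemma 2.1.

## 3 Lower bounds on the traffic intensity

In this section, $C$ and $c$ denote positive constants depending only on $\Omega,\alpha,a,b$.

### 3.1 Propagation of low traffic across scales

Set $\eta=(i+\delta)^\alpha$ and $\eta_0=\delta^\alpha$. Then $\eta\ge\eta_0$, $\xi\le b\eta$ and $i\le\eta^{p-1}$. Where $\eta>2\eta_0$ we have $i>\delta$, hence $\eta^p\le4\xi i/a$.

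We transport $\eta,U,V$ to the unit square $R_0$ by a bi-Lipschitz homeomorphism, and divide $U$ and $V$ by suitable constants. Keeping the same names, we obtain from (2.6)

$$|\nabla U(y,\cdot)|\le\eta,\qquad|\nabla V(y,\cdot)|\le\eta^{p-1},\qquad\int_{\{U(y,\cdot)<t,\ V(y,\cdot)<s,\ \eta>2\eta_0\}}\eta^p\le Nts, \tag{3.1}$$

where $N=Cn\ge1$. All squares below are subsquares of $R_0$ with sides parallel to the axes.

Fix a level $t>0$. For a square $R$ of side $r$, set

$$D_R=\frac{U}{rt}+\frac{V}{r\,t^{p-1}N^{p-2}},\qquad X=\frac{\eta}{Nt},\qquad G=N(X+X^{p-1}).$$

The weight $N^{p-2}$ is what makes the final estimate linear in $N$. The function $D_R$ is a pseudo-distance, and (3.1) gives

$$|\nabla D_R(y,\cdot)|\le\frac Gr,\qquad\int_{\{D_R(y,\cdot)<2,\ \eta>2\eta_0\}}X^p\le\frac{4r^2}{N}. \tag{3.2}$$

We call $R$ *quiet* at level $t$ if some $y\in R$ satisfies

$$|\{z\in R:\ D_R(y,z)\ge1\}|\le|R|/16 .$$

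Finally, for $\varepsilon>0$, we put

$$h_t=2\varepsilon^{2-p}\,\frac\eta t\,\mathbf 1_{\{\varepsilon t<\eta\le Nt/\varepsilon\}}.$$

**Lemma 3.1.** *There is an absolute constant $\varepsilon\in(0,1/8)$ such that the following holds at every level $t>0$ with $\varepsilon t\ge\eta_0$.*

1. *For a.e. $x$ with $\eta(x)\le\varepsilon t$, all sufficiently small squares containing $x$ are quiet.*
2. *If one of the four quarters of $R$ is quiet and $\int_Rh_t\le\varepsilon|R|$, then $R$ is quiet.*
3. *If $R$ is quiet, then $|R\cap\{\eta>Nt/\varepsilon\}|\le|R|/8$.*

*Proof.* For a.e. $y\in R$, the function $w_y=\min(D_R(y,\cdot),1)$ has $y$ as a Lebesgue point, with value $0$. Applying the Poincaré inequality on the squares $y+2^{-j}(R-y)$ and summing over $j$, we get

$$\frac1{|R|}\int_Rw_y\le C_0\int_R\frac{|\nabla w_y(z)|}{|y-z|}\,dz$$

with $C_0$ absolute.

Let $E,F\subset R$ be measurable sets such that $R\cap\{D_R(y,\cdot)<1\}\subset F$ for every $y\in E$. Then $|\nabla w_y|\le G\mathbf 1_F/r$ for $y\in E$. Integrating in $y$, we find an absolute constant $C_1$ such that

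$$\int_E\frac{|\{z\in R:D_R(y,z)\ge1\}|}{|R|}\,dy\le C_1\int_FG. \tag{3.3}$$

We fix $\varepsilon<1/8$ with $55\,C_1\varepsilon\le1/16$. Since $p>2$ and $N\ge1$, the definition of $G$ gives

$$G\le2\varepsilon\ \text{ on }\{\eta\le\varepsilon t\},\qquad G\le2\varepsilon NX^p\ \text{ on }\{\eta>Nt/\varepsilon\},\qquad G\le h_t\ \text{ elsewhere}. \tag{3.4}$$

On the second set, $X>1/\varepsilon$ and $\eta>2\eta_0$.

To prove 1, let $x$ be a Lebesgue point of $G$ with $\eta(x)\le\varepsilon t$. Small squares containing $x$ satisfy $\int_RG\le3\varepsilon|R|$, and we apply (3.3) with $E=F=R$.

To prove 2, let $R'$ be the quiet quarter and $y_0$ its associated point. Take

$$E=R\cap\{D_R(y_0,\cdot)<1\},\qquad F=R\cap\{D_R(y_0,\cdot)<2\}.$$

These sets are admissible in (3.3) by the triangle inequality. Since $D_R=D_{R'}/2$, we have $|E|\ge\frac{15}{64}|R|\ge|R|/5$. By (3.4) and (3.2),

$$\int_FG\le(2\varepsilon+8\varepsilon+\varepsilon)|R|.$$

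Hence the integrand in (3.3) is at most $55\,C_1\varepsilon$ for some $y\in E$, and $R$ is quiet.

To prove 3, let $y$ be the point associated with $R$. By (3.2), the part of $\{\eta>Nt/\varepsilon\}$ where $D_R(y,\cdot)<1$ has measure at most $4\varepsilon^pr^2\le|R|/16$. The rest of $R$, where $D_R(y,\cdot)\ge1$, also has measure at most $|R|/16$. $\square$

For a square $R$, define the quantile

$$\tau_R=\inf\{s>0:\ |R\cap\{\eta>s\}|\le|R|/8\}.$$

**Lemma 3.2.** *If $\tau_R>0$, then $\eta>0$ a.e. in $R$ and*

$$\frac1{|R|}\int_R\log_+\frac{\tau_R}{\eta}\le CN.$$

*Proof.* We claim that

$$|R\cap\{\eta\le\varepsilon t\}|\le\frac1\varepsilon\int_Rh_t\qquad\text{for }0<t<\frac{\varepsilon\tau_R}{N}. \tag{3.5}$$

If $\varepsilon t<\eta_0$, the set on the left is empty. Otherwise, part 3 of Lemma 3.1 shows that $R$ is not quiet. By parts 1 and 2, almost every point of $R\cap\{\eta\le\varepsilon t\}$ must then lie in a dyadic subsquare $R'$ of $R$ with $\int_{R'}h_t>\varepsilon|R'|$. Summing over the maximal such squares gives (3.5).

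We integrate (3.5) against $dt/t$. At every point,

$$\int_0^\infty h_t\,\frac{dt}t\le2\varepsilon^{1-p}N,$$

because $h_t$ vanishes unless $\eta>0$ and $t\ge\varepsilon\eta/N$. Therefore

$$\int_R\log_+\frac{\varepsilon^2\tau_R}{N\eta}\le2\varepsilon^{-p}N|R|,$$

where the integrand is $+\infty$ on $\{\eta=0\}$. Since $\log(N/\varepsilon^2)\le CN$, the lemma follows. $\square$

### 3.2 Positivity and bounded mean oscillation

We use the John–Strömberg theorem [14] in the following form. Let $f$ be measurable and finite a.e. on $R_0$, and let $\Lambda>0$. Suppose that every square $R$ admits a number $f_R$ with $|R\cap\{|f-f_R|>\Lambda\}|\le|R|/4$. Then, with absolute constants,

$$|R\cap\{|f-f_R|>s\}|\le Ce^{-cs/\Lambda}|R|\qquad\text{for all }R\text{ and all }s>0.$$

**Theorem 3.3.** *Assume (2.1), and let $i$ be the intensity of an equilibrium for a plan with $n$ pairs. Then $i+\delta>0$ a.e. in $\Omega$. For every disc $B$ centred in $\overline\Omega$, there is $\tau>0$ such that*

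$$\Big|\Big\{x\in B\cap\Omega:\ \Big|\log\frac{i(x)+\delta}{\tau}\Big|>s\Big\}\Big|\le Ce^{-s/(Cn)}\,|B\cap\Omega|\qquad\text{for all }s>0. \tag{3.6}$$

*In particular, $\|\log(i+\delta)\|_{BMO(\Omega)}\le Cn$. The constant $C$ depends only on $\Omega,\alpha,a,b$.*

*Proof.* Since $\int i\ge\sum_km_k|S_k-T_k|>0$, the set $\{\eta>0\}$ has positive measure. Thus $\tau_R>0$ for some dyadic square $R$. By Lemma 3.2, $\eta>0$ a.e. in $R$, that is, on a quarter of its parent. The parent then has a positive quantile as well. After finitely many steps, we find that $\eta>0$ a.e. in $R_0$.

Lemma 3.2 now applies to every square $R$. By Chebyshev's inequality, $\log(\tau_R/\eta)>8CN$ on at most one eighth of $R$. By definition, $\eta>\tau_R$ on at most one eighth of $R$. The John–Strömberg theorem thus applies to $\log\eta$, with $f_R=\log\tau_R$ and $\Lambda=8CN$.

Finally, the set corresponding to $B\cap\Omega$ in $R_0$ lies in a square of comparable area, and $\log\eta=\alpha\log(i+\delta)$. This gives (3.6). $\square$

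**Corollary 3.4.** *Let $L=\sum_km_k|S_k-T_k|$. Under the assumptions of Theorem 3.3, for every $s\ge0$,*

$$|\{i\le s\}|\le CL^{-p}\Big(\frac{s+\delta}{L}\Big)^{1/(Cn)}.$$

*Proof.* By (2.3),

$$a\|i\|_{L^q}^q\le\int\xi i\le C\|\xi\|_{L^p}\le C(1+\|i\|_{L^q}^\alpha),$$

so $\|i\|_{L^q}\le C$. Set $s_1=L/(2|\Omega|)$. Since $\int i\ge L$, Hölder's inequality gives $L/2\le C|\{i\ge s_1\}|^{1/p}$, that is,

$$|\{i\ge s_1\}|\ge cL^p. \tag{3.7}$$

Apply (3.6) with $B\supset\Omega$ and put $\nu=1/(Cn)\le1$. We get

$$|\{i\le s\}|\le C\big((s+\delta)/\tau\big)^\nu,\qquad|\{i\ge s_1\}|\le C(\tau/s_1)^\nu.$$

Multiplying these inequalities and using (3.7) concludes the proof. $\square$

In particular, for a fixed plan, the deserted set $\{i=0\}$ has area $O(\delta^{1/(Cn)})$ as $\delta\to0$.

### 3.3 Optimality

The next example rests on an energy decay estimate of Saint-Venant type. We write $B_r$ for the disc of radius $r$ centred at the origin.

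**Proposition 3.5.** *Let $\Omega=B_3$ and $g=i^\alpha$. Take $S_k=0$, $m_k=1/n$, and let the $T_k$ be the $n$-th roots of unity. Then*

$$\int_{B_3\setminus B_2}i^q\le C\,2^{-n/(2\pi)}.$$

*Consequently, $n$ cannot be replaced by $o(n)$ in Theorem 3.3 or in Corollary 3.4.*

*Proof.* By uniqueness, $\xi$ is invariant under the rotation of angle $2\pi/n$, and so is $u=c_\xi(0,\cdot)$. Thus $\operatorname{osc}_{\partial B_r}u\le\frac1n\int_{\partial B_r}\xi$ for a.e. $r$. The field $\sigma=\sum_k\sigma_k$ satisfies $|\sigma|\le i$ and $\nabla u\cdot\sigma=i^q$.

For $1<r<3$, put $E(r)=\int_{B_3\setminus B_r}i^q$. Test (2.4) with $\zeta\,(u-u(r,0))$, where the radial function $\zeta$ rises linearly from $0$ to $1$ between the radii $r$ and $r+h$. Summing over $k$ and letting $h\to0$, we obtain for a.e. $r$

$$E(r)\le\operatorname*{osc}_{\partial B_r}u\int_{\partial B_r}i\le\frac1n\int_{\partial B_r}i^\alpha\int_{\partial B_r}i\le-\frac{2\pi r}{n}E'(r).$$

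Hence $E(2)\le2^{-n/(2\pi)}\|i\|^q_{L^q}\le C2^{-n/(2\pi)}$.

It follows that $i\le Ce^{-cn}$ on half of $B_3\setminus B_2$. On the other hand $L=1$, so (3.7) gives $i\ge c$ on a set of measure at least $c$. These two facts prove the last assertion. $\square$

**Remark 3.6.** Positivity can fail for a plan with infinite support. If the targets above are spread uniformly on the unit circle, the equilibrium is radial and there is no traffic outside $B_1$.

## 4 The travel time for Lipschitz coefficients

Positivity of $\xi$ almost everywhere does not exclude curves of zero length. We exclude them here under the assumption

$$g(x,i)=\kappa(x)\,i^\alpha,\qquad a\le\kappa\le b,\qquad\kappa\text{ locally Lipschitz in }\Omega. \tag{4.1}$$

Constants may now depend on all the data.

**Lemma 4.1.** *The function $f=i^{q/2}$ belongs to $H^1_{loc}(\Omega\setminus P)$.*

*Proof.* Fix a disc $B$ with closure in $\Omega\setminus P$ and a unit vector $e$. Let $\Phi_t$ be the flow of a smooth divergence free field, compactly supported in $\Omega\setminus P$ and equal to $e$ near $\overline B$. For small $t$, set

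$$\sigma_k^t=(D\Phi_t\,\sigma_k)\circ\Phi_{-t},\qquad j_t=\sum_k|\sigma_k^t|,\qquad E(t)=\int\kappa\,j_t^q .$$

Testing (2.4) with $u_k\circ\Phi_t$ gives $\int\nabla u_k\cdot\sigma_k^t=m_k\ell_k$. Hence $\int\xi j_t\ge\int\xi i$. The elementary inequality

$$j^q-i^q-q\,i^{q-1}(j-i)\ge c\,(j^{q/2}-i^{q/2})^2$$

then yields $E(t)-E(0)\ge c\|j_t^{q/2}-f\|_{L^2}^2$. We also have $\|j_t^{q/2}-f\circ\Phi_{-t}\|_{L^2}\le C|t|$. So $A_t=\|f\circ\Phi_{-t}-f\|_{L^2}$ satisfies

$$A_t^2\le C\big(E(t)+E(-t)-2E(0)\big)+Ct^2.$$

By Taylor expansion, $(j_t\circ\Phi_t)^q=f^2(1+t\beta+O(t^2))$ uniformly, for a bounded function $\beta$. Since $\Phi_t$ preserves area and $\kappa$ is Lipschitz on the support of the field,

$$\begin{aligned}E(t)+E(-t)-2E(0)&=\int(\kappa\circ\Phi_t+\kappa\circ\Phi_{-t}-2\kappa)f^2+O(t^2)\\&=\int(\kappa-\kappa\circ\Phi_{-t})(f^2\circ\Phi_{-t}-f^2)+O(t^2)\\&\le C|t|A_t+Ct^2.\end{aligned}$$

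Thus $A_t\le C|t|$, which bounds the difference quotients of $f$ in $L^2(B)$. $\square$

Let $B$ be a disc with closure in $\Omega\setminus P$. By Lemma 4.1, $i\in L^s(B)$ for all $s<\infty$. Each $v_k$ therefore lifts to a real function in $C^{0,1/2}(\overline B)$, and we use this representative.

The gradient of $v_k$ is bounded by $i$, which need not be bounded by a multiple of $\xi$. The next lemma overcomes this difficulty.

**Lemma 4.2.** *On $B$, each $v_k$ is a uniform limit of functions $w\in W^{1,p}(B)$ satisfying $|\nabla w|\le C_w\,\xi$, with $C_w$ depending on $w$.*

*Proof.* Extend $f|_B$ to $\tilde f\in H^1(\mathbb R^2)$. Suppose that a Lebesgue point $x$ satisfies $\int_{B(x,r)}|\nabla\tilde f|^2\le M^2r^{1/2}$ for all $r\le1$. The Poincaré inequality, summed over dyadic radii, gives $|\tilde f(x)|\le C(1+M)$.

Consequently, for large $\Lambda$, almost every point of $B\cap\{f>\Lambda\}$ is the centre of a disc of some radius $r\le1$ on which $\int|\nabla\tilde f|^2>c\Lambda^2r^{1/2}$. By Vitali's lemma, this set is covered, up to a null set, by discs $B_j$ whose radii satisfy $\sum_jr_j^{1/2}\le C\Lambda^{-2}$.

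By Hölder continuity, $Z=\bigcup_jv_k(B\cap B_j)$ is a countable union of intervals of total length at most $C\Lambda^{-2}$. Put

$$\psi(s)=\int_0^s\mathbf 1_{\mathbb R\setminus Z},\qquad w=\psi(v_k).$$

Then $|w-v_k|\le C\Lambda^{-2}$. Moreover $|\nabla w|\le i\,\mathbf 1_{\{f\le\Lambda\}}\le C_\Lambda\xi$, because $\alpha<1$. $\square$

**Lemma 4.3.** *The functions $u_1,\dots,u_n,v_1,\dots,v_n$ cannot all be constant on a compact connected set $\Gamma\subset B$ with more than one point.*

*Proof.* Suppose that they are. Pick $y\in\Gamma$ and set $\rho=\max(U(y,\cdot),V(y,\cdot)^\alpha)$. This function is continuous on $B$ and vanishes on $\Gamma$. By (2.6),

$$\int_{\{\rho<t\}}\xi i\le4n\,t^p. \tag{4.2}$$

Since $\xi i>0$ a.e. by Theorem 3.3, it follows that $\rho>0$ a.e.

After a rotation, $\Gamma$ projects onto a nontrivial interval of the first axis. There are then $t_0>0$ and a subset $I$ of this interval, of positive measure, such that every vertical chord of $B$ above $I$ meets both $\Gamma$ and $\{\rho>t_0\}$.

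For $0<t<t_0$, let $A_t=B\cap\{t/2<\rho<t\}$. On this set, $|\nabla\rho|\le\xi+Ct^{2-p}i$. We integrate along the chords, then use Hölder's inequality and (4.2). As $\xi^p$, $i^q$ and $\xi i$ are comparable, we find

$$\frac t2|I|\le\int_{A_t}|\nabla\rho|\le Ct\big(|A_t|^{1/q}+|A_t|^{1/p}\big).$$

This is impossible, because $|A_t|\to0$ as $t\to0$. $\square$

**Theorem 4.4.** *Assume (4.1) and let the plan have finitely many pairs. Then $c_\xi(x,y)>0$ for all distinct $x,y\in\Omega$.*

*Proof.* Suppose that $c_\xi(x,y)=0$. Let $\xi_j$ be mollifications of $\xi$, extended by zero, at scales tending to $0$. Since $c_{\xi_j}(x,y)\to0$, there are paths $\omega_j$ from $x$ to $y$ whose $\xi_j$-lengths tend to $0$.

Choose a small circle centred at $x$, contained in $\Omega\setminus P$ and separating $x$ from $y$. Along a subsequence, the paths meet it at points converging to some $z$. Choose $B=B(z,2r)$ with closure in $\Omega\setminus(P\cup\{x,y\})$. For large $j$, follow $\omega_j$ from its meeting point until it first reaches $\partial B(z,r)$. A subsequence of these arcs converges in the Hausdorff distance to a compact connected set $\Gamma\subset B$ of diameter at least $r$.

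Let $w\in W^{1,p}(B)$ satisfy $|\nabla w|\le C_w\xi$. Its mollifications $w_j$ converge uniformly on $\overline{B(z,r)}$, where they satisfy $|\nabla w_j|\le C_w\xi_j$ for large $j$. Their oscillations on the arcs tend to zero, so $w$ is constant on $\Gamma$.

Each $u_k$ is therefore constant on $\Gamma$, and so is each $v_k$ by Lemma 4.2. This contradicts Lemma 4.3. $\square$

## 5 A degenerate travel time for a continuous coefficient

We now write points as $(x,y)$ and take $\Omega=(-1,1)^2$, with the single pair $S=(0,-1/2)$, $T=(0,1/2)$. The idea is to make the flow across the axis $y=0$ more and more uneven while preserving its mass. Since $\alpha<1$, this lowers the integral of $i^\alpha$ along the axis.

### 5.1 Modifying a flow in a thin layer

Let $u^0$ be the minimizer, with zero mean, of

$$\frac1p\int_\Omega|\nabla u|^p-u(T)+u(S).$$

The field $\sigma^0=|\nabla u^0|^{p-2}\nabla u^0$ satisfies (2.4) with mass $1$. By uniqueness, $u^0$ is odd in $y$. It is nonnegative for $y>0$, since $\operatorname{sign}(y)|u^0|$ is also a minimizer.

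Away from $S$ and $T$, the function $u^0$ is $p$-harmonic and nonconstant. Its critical points are thus isolated, and it is smooth elsewhere [9]. After translating the $x$ coordinate, we can choose a rectangle $W=(-2\ell,2\ell)\times(-\ell,\ell)$, with closure in $\Omega\setminus\{S,T\}$, such that $u^0$ is smooth and $u^0_y>0$ on $\overline W$. Put $\Gamma=[-\ell,\ell]$.

We call *net* a pair $(u,\sigma)$, smooth on $\overline W$, with the following properties:

- $u$ is odd in $y$ and $u_y>0$;
- $\sigma=\nabla^\perp v$ with $v$ even in $y$;
- at each point, $\sigma$ is a positive multiple of $\nabla u$.

The *coefficient* of the net is $\kappa=|\nabla u|/|\sigma|^\alpha$, and its *trace* is $\lambda(x)=|\sigma(x,0)|$. The pair $(u^0,\sigma^0)$ is a net with coefficient $1$.

**Lemma 5.1.** *There are $\varepsilon_*,c,C>0$, depending only on $\alpha$, with the following property. Let $I',I$ be compact intervals with $\Gamma\subset I'\subset\operatorname{int}I$ and $I\subset(-2\ell,2\ell)$. Let $0<\varepsilon\le\varepsilon_*$, and let $(u,\sigma)$ be a net with $|\log\kappa(x,0)|\le\varepsilon$ on $I$. For every sufficiently large $M$, there is a net $(\tilde u,\tilde\sigma)$, equal to $(u,\sigma)$ outside $R=I\times[-1/M,1/M]$, such that:*

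1. *$|\log\tilde\kappa|\le C\varepsilon$, $|\nabla\tilde u|\le2|\nabla u|$ and $|\tilde\sigma|\le2|\sigma|$ on $R$;*
2. *$|\log\tilde\kappa(x,0)|\le C\varepsilon^2$ on $I'$;*
3. *$\int_\Gamma\tilde\lambda^\alpha\le(1-c\varepsilon^2)\int_\Gamma\lambda^\alpha$.*

*Proof.* Fix an even function $\chi\in C_c^\infty(-1,1)$ such that

$$\chi(0)=1,\qquad\int_0^1s\chi(s)\,ds=-\frac1\alpha .$$

Choose $\zeta\in C_c^\infty(\operatorname{int}I)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I'$. With $\theta=Mx$ and $s=My$, define

$$A(x,\theta)=\zeta(x)\big(\varepsilon\cos\theta-\log\kappa(x,0)\big),\qquad\tilde u=u\,\big(1+\chi(s)A(x,\theta)\big).$$

Note that $|A|\le2\varepsilon$. Below, the constants in $O(\varepsilon^m)$ depend only on $\alpha$. Those in $O(1/M)$ may depend on the net and on $\zeta$, and we take $M$ so large that these errors are at most $\varepsilon^2$.

Write $u=y\,e(x,y)$ with $e$ smooth and positive. In the layer $|y|\le1/M$,

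$$\tilde u_x=e\,\big(s\chi A_\theta+O(1/M)\big),\qquad\tilde u_y=e\,\big(1+(s\chi)'A+O(1/M)\big).$$

Each remainder is $y$ times a smooth function of $(x,y,\theta,s)$ that is periodic in $\theta$. It therefore remains $O(1/M)$ after applying $M^{-1}\partial_x$. Hence $\tilde u_y>0$, and the slope $F=\tilde u_x/\tilde u_y$ satisfies

$$F=O(\varepsilon),\qquad M^{-1}\partial_xF=-\varepsilon\,\zeta(x)\,s\chi(s)\cos\theta+O(\varepsilon^2). \tag{5.1}$$

Near the support of $\tilde u-u$, define $\tilde v$ to be constant along the curves $dx/dy=F$ and equal to $v$ at $y=1/M$. Since $F$ is odd in $y$, these curves are symmetric, so $\tilde v$ is even. Curves that avoid the support of $\tilde u-u$ are unchanged, and each curve moves by $O(1/M)$ in the $x$ direction within the layer. Thus $\tilde v$ extends smoothly by $v$ outside $R$. We set $\tilde\sigma=\nabla^\perp\tilde v$.

We can write $\tilde\sigma=\mu\,(F,1)$. As this field is divergence free,

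$$\mu(x,y)=\mu(x^+,1/M)\,\exp\int_y^{1/M}\partial_xF\,dy', \tag{5.2}$$

where the integral follows the curve from $(x,y)$ to its upper endpoint $(x^+,1/M)$. In particular $\mu>0$, so $(\tilde u,\tilde\sigma)$ is a net. The preceding formulas give $|\nabla\tilde u|=|\nabla u|(1+O(\varepsilon))$ and $|\tilde\sigma|=|\sigma|(1+O(\varepsilon))$ on $R$. Since $|\log\kappa|\le2\varepsilon$ on $R$ for large $M$, assertion 1 follows.

Along each curve, $\theta$ varies by $O(\varepsilon)$ within the layer. Taking $y=0$ in (5.2), and using (5.1) and the choice of $\chi$, we obtain

$$\log\frac{\tilde\lambda}{\lambda}=\frac\varepsilon\alpha\,\zeta\cos Mx+O(\varepsilon^2). \tag{5.3}$$

On the axis we also have

$$\log\frac{|\nabla\tilde u|}{|\nabla u|}=\log(1+A)=\zeta\,(\varepsilon\cos Mx-\log\kappa)+O(\varepsilon^2).$$

The oscillating terms cancel in the new coefficient, which satisfies $\log\tilde\kappa=(1-\zeta)\log\kappa+O(\varepsilon^2)$ on the axis. This proves assertion 2.

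Finally, $\tilde v-v=O(1/M)$, while $\lambda=-v_x(\cdot,0)$ and $\tilde\lambda=-\tilde v_x(\cdot,0)$. The bounded functions $z_M=\tilde\lambda/\lambda-1$ therefore tend weakly to $0$ as $M\to\infty$. By (5.3),

$$z_M^2=(\varepsilon/\alpha)^2\cos^2Mx+O(\varepsilon^3)\qquad\text{on }\Gamma.$$

We integrate the inequality $(1+z_M)^\alpha\le1+\alpha z_M-cz_M^2$ against $\lambda^\alpha\,dx$ on $\Gamma$. Since $\cos^2Mx$ tends weakly to $1/2$, assertion 3 follows for small $\varepsilon_*$ and large $M$. $\square$

### 5.2 The counterexample

**Theorem 5.2.** *Let $\alpha\in(0,1)$, and let $\Omega,S,T$ be as above. There are continuous functions $\kappa$ on $\overline\Omega$, arbitrarily close to $1$ in the uniform norm, with the following property. For $g=\kappa(x,y)\,i^\alpha$, the equilibrium travel time between any two points of the segment $\Gamma\times\{0\}$ is zero.*

*Proof.* Choose compact intervals $I_0\supset I_1\supset\cdots\supset\Gamma$ in $(-2\ell,2\ell)$, each in the interior of the preceding one. Let $\varepsilon_j=\varepsilon_1/\sqrt j$, with $\varepsilon_1\le\varepsilon_*$ and $C\varepsilon_1\le1/2$. Then $C\varepsilon_j^2\le\varepsilon_{j+1}$.

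By assertion 2, we can apply Lemma 5.1 repeatedly, using $I_j\subset I_{j-1}$, $\varepsilon_j$ and a frequency $M_j$ at step $j$. We take the $M_j$ increasing, with $M_j\ge4^{pj}$. This produces nets $(u^j,\sigma^j)$, with coefficients $\kappa_j$ and traces $\lambda_j$, modified in nested rectangles $R_j$. We extend them to $\Omega$ by $(u^0,\sigma^0)$. Each $\sigma^j$ satisfies (2.4), since $\sigma^j-\sigma^0$ is divergence free and compactly supported.

We impose one more condition on the frequencies. After step $j$, choose $0<y_j<1/M_j$ such that

$$\int_\Gamma|\nabla u^j(x,y)|\,dx\le2\int_\Gamma|\nabla u^j(x,0)|\,dx\qquad\text{for }0<y<y_j, \tag{5.4}$$

and require $M_{j+1}>2/y_j$. Later steps then leave the strip $y_j/2<y<y_j$ unchanged.

For $m>j$, the coefficients $\kappa_m$ and $\kappa_j$ agree outside $R_{j+1}$. On $R_{j+1}$, both logarithms are bounded in absolute value by $C\varepsilon_j$, by assertion 1. Thus $\kappa_j$ converges uniformly to a continuous function $\kappa$ with $|\log\kappa|\le C\varepsilon_1$.

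On $R_j$ we have $|\nabla u^j|+|\sigma^j|=O(2^j)$, and $|R_j|=O(4^{-pj})$. Hence $u^j\to u$ in $W^{1,p}(\Omega)$ and $\sigma^j\to\sigma$ in $L^q(\Omega)$. The limit satisfies (2.4) and

$$\nabla u=\kappa|\sigma|^{\alpha-1}\sigma\qquad\text{a.e.}$$

Let $u^*$ and $\sigma^*$ be the potential and the flow of an equilibrium for $g=\kappa i^\alpha$. By (2.5) and $|\nabla u^*|\le\xi$, they satisfy the same relation. By (2.4),

$$\int_\Omega(\nabla u-\nabla u^*)\cdot(\sigma-\sigma^*)=0.$$

The map $z\mapsto|z|^{\alpha-1}z$ is strictly monotone, so $\sigma^*=\sigma$. The equilibrium metric is therefore $\xi=|\nabla u|$.

Since $\sum_j\varepsilon_j^2=\infty$, assertion 3 gives

$$\int_\Gamma|\nabla u^j(x,0)|\,dx=\int_\Gamma\kappa_j(x,0)\,\lambda_j^\alpha\,dx\longrightarrow0.$$

Let $w\in W^{1,p}(\Omega)$ satisfy $|\nabla w|\le\xi$. By (5.4) and Fubini's theorem, there are heights $y_j'\in(y_j/2,y_j)$ such that the oscillation of $w$ on $\Gamma\times\{y_j'\}$ tends to $0$. As $w$ is continuous, it is constant on $\Gamma\times\{0\}$. The conclusion follows from (2.2). $\square$
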